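# Tight Bit Complexity of Decentralized Hypergradients under Bounded Lower-Level Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized bilevel optimization, agents with identical lower-level objectives need not communicate about the lower-level variable. For heterogeneous objectives, known methods exchange whole lower-level vectors or Jacobians. We determine the communication cost between these extremes.

Let $p$ and $q$ be the upper- and lower-level dimensions. We assume a strongly convex lower level, $s-1\ge0$ more bounded derivatives than usual, and lower-level gradients that differ across agents by at most $\delta\le1$ in the $C^s$ norm. The number of agents and the regularity constants are fixed, randomness is shared, and local computation is free. We find the bit complexity of an $\epsilon$-accurate hypergradient for all $p,q,\delta,\epsilon$, up to constant factors in the cost and in the accuracy. For $q\ge p/\epsilon^2$ and $\delta^{k+1}\ll\epsilon\ll\delta^k$ with $1\le k<s$, it is
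$$\Theta\big(p\log(1/\epsilon)+\delta^2q^{1-1/k}(p/\epsilon^2)^{1/k}\big).$$
It becomes linear in $q$ when $\epsilon\ll\delta^s$. The same powers of $q$ govern the cost of finding a stationary point. The lower bounds hold for arbitrary interactive randomized protocols.

## 1 Introduction

In bilevel optimization, an upper-level objective is evaluated at the solution of a lower-level problem. In hyperparameter optimization, for example, $x\in\mathbb R^p$ is a hyperparameter, $y\in\mathbb R^q$ is a model, and $q$ is often much larger than $p$. When the data are held by $n$ agents in a network, the problem is
$$\min_{x\in\mathbb R^p}\ \Phi(x)=\frac1n\sum_{i=1}^nf_i(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^q}\frac1n\sum_{i=1}^ng_i(x,y).\tag{1}$$

Chen, Huang and Ma [1] identified lower-level heterogeneity as the main obstacle in (1). When all $g_i$ coincide, their algorithms exchange only vectors in $\mathbb R^p$. Otherwise they solve the lower-level problem jointly and exchange $q\times p$ matrices. They asked whether homogeneity and Jacobian computation can both be dropped.

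Later work replaced the matrices by vectors in $\mathbb R^q$ [2–4]. A gap remains between the two cases: homogeneous problems have a cost independent of the model size, while heterogeneous problems are solved by transmitting the model. This leads to our question.

<p align="center"><i>How much communication does a given amount of heterogeneity force?</i></p>

We answer it in the setting of Section 2, where $\delta$ measures heterogeneity, $s$ measures smoothness, and the number of agents and the conditioning are fixed.

- We determine the bit complexity of the hypergradient for all $p,q,\delta,\epsilon$, up to constant factors in cost and accuracy (Theorem 3.1). Table 1 shows the high-dimensional case.
- We give an estimator that attains this bound. In the sublinear regimes its messages are too short to locate $y^*(x)$ accurately.
- We prove matching lower bounds for all interactive randomized protocols. The main ingredient is a lower bound for evaluating a bounded multilinear map of any order (Proposition A.7).
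- We show that finding a stationary point of $\Phi$ has the same dependence on $q$. If $\Phi$ is strongly convex on a known unit ball containing a stationary point, the bounds match in $p,q,\delta,\epsilon$ up to a factor $\log^2(2/\epsilon)$ (Theorem 3.2).

| Accuracy | Smoothness | Bits in addition to $p\log(2/\epsilon)$ |
|---|---|---|
| $\epsilon\gg\delta$ | $s\ge1$ | $0$ |
| $\delta^2\ll\epsilon\ll\delta$ | $s\ge2$ | $p\delta^2/\epsilon^2$ |
| $\delta^3\ll\epsilon\ll\delta^2$ | $s\ge3$ | $\delta^2\sqrt{pq}/\epsilon$ |
| $\delta^{k+1}\ll\epsilon\ll\delta^k$ | $s\ge k+1$ | $\delta^2q^{1-1/k}(p/\epsilon^2)^{1/k}$ |
| $\epsilon\ll\delta^s$ | $s\ge1$ | $q\log(\delta^s/\epsilon)$ |

*Table 1. Order of the hypergradient complexity when $q\ge p/\epsilon^2$. Here $\ll$ means smaller by a sufficiently large constant factor.*

Agreeing on $y^*(x)$ to any accuracy $\epsilon\ll\delta$ takes $\Omega(q)$ bits. So in the middle rows, as $q$ grows, solving the bilevel problem takes polynomially less communication than solving its lower-level problem once.

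### 1.1 Related work

**Decentralized bilevel optimization.** The methods of [2–4] avoid Jacobian matrices, and those of [3, 4] also avoid inner loops. He et al. [5] compress individual messages in exchange for more iterations. To our knowledge, all existing guarantees for heterogeneous instances of (1) have total communication at least linear in $q$. Lower bounds for bilevel problems, such as [6], count oracle calls.

**Bit complexity of optimization.** Lower bounds in [7–9] concern protocols that output a minimizer. They do not apply to the lower level of (1), since $y^*$ is not part of the output. We use three known algorithmic ideas: correcting a local objective so that it imitates the global one [10], summing through linear hashes and decoding with side information [11, 12], and using independent sketches in the different arguments of a form [13].

**Communication complexity.** Two special cases of Proposition A.7 have known rates. Scalar linear forms correspond to the Gap-Hamming problem [14]. Scalar bilinear forms correspond to the vector-in-subspace problem, where the gap between $O(\sqrt d)$ [15] and $\Omega(d^{1/3})$ [16] was recently closed by Wang [17]. We claim no novelty for these two rates.

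Exponents of the form $1-1/k$ also occur for one-way hypermatching [18], and for $k$-fold Forrelation, its variants and their lifts [19, 20]. Our Lemma A.5 adapts the clean-up method of Girish, Sinha, Tal and Wu [21], who also pass from a first-order bound to a distinguishing bound. We extend their method to inputs that satisfy only moment conditions, without logarithmic losses, and apply it to the posterior of a spiked tensor model.

## 2 Preliminaries

Agent $i$ knows $f_i$ and $g_i$. Write $f$ and $g$ for their averages, and $y_i^*(x)$ for the minimizer of $g_i(x,\cdot)$. The hypergradient is
$$\nabla\Phi(x)=\big(\nabla_xf-\nabla_{xy}g\,[\nabla_y^2g]^{-1}\nabla_yf\big)(x,y^*(x)).\tag{2}$$

**Notation.** $D^j$ is the $j$-th derivative in all variables. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for multilinear maps. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_t$ is the $L^t$ norm of a random variable.

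We fix integers $n\ge2$ and $s\ge1$, and reals $L\ge1$ and $0<\mu\le L$. Unless stated otherwise, constants $C$ and the constants in $O,\Omega,\Theta$ depend only on these four numbers. The value of $C$ may change between occurrences.

**Assumption 2.1.** For every $i$, $f_i\in C^{s+1}$ with $\|D^jf_i\|\le L$ for $1\le j\le s+1$, and $g_i\in C^{s+2}$ with $\|D^jg_i\|\le L$ for $2\le j\le s+2$. Also $\Phi(0)-\inf\Phi\le L$.

**Assumption 2.2.** Every $g_i$ is $\mu$-strongly convex in $y$.

**Assumption 2.3** (Heterogeneity)**.** For a known $\delta\in(0,1]$, we have $\|D^j\nabla_y(g_i-g_l)\|\le\delta$ for all $i,l$ and $0\le j\le s$. The $f_i$ need not be similar.

The case $s=1$ is the smoothness level of [1]. Under these assumptions, the function of $(x,y)$ in (2) is bounded and Lipschitz, and $\nabla\Phi$ is $L_\Phi$-Lipschitz. All these constants are $O(1)$ [22, Lemma 2.2].

**Protocols.** The agents communicate over an arbitrary connected graph. They share random coins and may perform any measurable local computation. The length of a message on a link is determined by the coins and the earlier traffic on that link. The cost is the worst-case total number of bits. All agents must end with the same answer, which must be correct with probability at least $0.9$.

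We consider the least cost of three tasks over all instances satisfying Assumptions 2.1–2.3.

- $\mathcal C_{\rm hg}(\epsilon)$: given a common point $x$, output $\nabla\Phi(x)$ with error at most $\epsilon$.
- $\mathcal C_{\rm opt}(\epsilon)$: output $\hat x$ with $\|\nabla\Phi(\hat x)\|\le\epsilon$.
- $\mathcal C_{\rm sc}(\epsilon)$: do the same, given that $\Phi$ is $\mu_\Phi$-strongly convex on the unit ball and has a stationary point there. Here $\mu_\Phi>0$ is a sufficiently small constant depending only on $s$.

## 3 Algorithms and their optimality

The local surrogate discussed in [1] differentiates $f_i(x,y_i^*(x))$ and has error $O(\delta)$. Correcting it by sending $y^*(x)$ costs $\Omega(q)$ bits. A shorter sketch gives an unbiased but very noisy copy of a vector, and this noise creates bias inside a nonlinear function.

We therefore expand the hypergradient into multilinear terms and supply each argument with an independent sketch. Each additional sketch in a term multiplies its variance. The difficulty is to find an expansion in which a term of size $\delta^j$ needs only $j$ sketches, although the agents share no reference objective.

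### 3.1 Noisy sum oracle

Suppose agent $i$ holds a vector $U_i$. The operation $\mathrm{Sum}(U_i;h)$ rounds every coordinate of every $U_i$ to an adjacent multiple of $h$, independently and without bias, and adds the results. By Lemma A.1, its cost depends only on how well the total is already known. The individual summands may be large.

> **Algorithm 1: Noisy sum oracle**
>
> **Input:** $U_i\in\mathbb R^N$ at agent $i$, a scale $\gamma>0$, and a noise ratio $\sigma>0$.
>
> 1. If $\sigma\le1$, return $\mathrm{Sum}(U_i;\sigma\gamma/\sqrt N)$.
> 2. If $\sigma>1$, set $c=\lceil N/\sigma^2\rceil$ and draw a shared standard Gaussian matrix $S\in\mathbb R^{c\times N}$. Return $c^{-1}S^{\mathsf T}\,\mathrm{Sum}(SU_i;\gamma)$.

### 3.2 Hypergradient estimate

Given $\epsilon\in(0,1]$, let $k$ be the largest integer in $\{0,\dots,s\}$ with $\epsilon\le\delta^k$. Define
$$\tau=\epsilon\sqrt{\frac q{\min\{p,q\}}},\qquad 
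r=\begin{cases}\infty,&k=0,\\ \min\{\tau,\tau^{1/k}\},&1\le k<s,\\ \min\{\tau,\epsilon^{1/s}\},&k=s,\end{cases}$$
and
$$R(\epsilon)=p\log\frac2\epsilon+q\log\Big(1+\frac{\delta^2}{r^2}\Big).\tag{3}$$
The number $r$ is the amount of noise that can be tolerated in a transmitted vector of size $\delta$.

We first rewrite the lower-level problem in terms of differences between agents. Let $G_i=\nabla_yg_i$. For $\zeta=(a_1,\dots,a_n,b)\in\mathbb R^{(n+1)q}$, let $Y_i(x,\zeta)$ be the unique solution $y$ of
$$\frac1n\sum_{l=1}^nG_i(x,y-a_l)+b=0,\tag{4}$$
and put $V_i(x,\zeta)=G_i(x,Y_i(x,\zeta))$. Agent $i$ can evaluate both maps alone.

For $v=(v_1,\dots,v_n)$ with $v_l\in\mathbb R^{(n+1)q}$, define the $i$-th block of $\mathcal E(x,v)$ by
$$[\mathcal E(x,v)]_i=\Big(\big(Y_l(x,v_l)-Y_i(x,v_l)\big)_{l=1}^n,\ \ \frac1n\sum_{l=1}^n\big(V_l(x,v_l)-V_i(x,v_l)\big)\Big),$$
and let $\mathcal F(x,v)=\frac1n\sum_if_i(x,Y_i(x,v_i))$.

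Fix $x$ and add an adjoint variable $w$ of the same dimension as $v$. For $z=(v,w)\in\mathbb R^N$, where $N=2n(n+1)q$, set
$$E(z)=\big(\mathcal E,\ \delta\nabla_v\mathcal F+(D_v\mathcal E)^{\mathsf T}w\big),\qquad F(z)=\nabla_x\mathcal F+\delta^{-1}(D_x\mathcal E)^{\mathsf T}w.\tag{5}$$
Grouping terms by their owner gives $E=\sum_iE_i$ and $F=\sum_iF_i$, where agent $i$ knows $E_i$ and $F_i$.

Lemma A.4 shows that, when $\delta$ is at most a constant $\delta_0$, the map $E$ has size $O(\delta)$ in $C^s$ near the origin. It also shows that the fixed point $z^*$ of $E$ satisfies $F(z^*)=\nabla\Phi(x)$. Algorithm 2 estimates the expansion of $F(z^*)$ over rooted trees.

> **Algorithm 2: Hypergradient estimate** (for $\delta\le\delta_0$ and $\epsilon>\delta^{2s}$)
>
> 1. If $k<s$, set $K=k$ and $z_0=0$. If $k=s$, set $K=2s$ and iterate $E$ with rounding (Lemma A.2) to get $z_0$ with $\|z_0-z^*\|=O(\epsilon^{1/s})$.
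> 2. For $0\le a<s$, agent $i$ sets $A_{i,a}=D^aE_i(z_0)/a!$ and $B_{i,a}=D^aF_i(z_0)/a!$. It subtracts $z_0/n$ from $A_{i,0}$. For $a\ge s$ both maps are zero.
> 3. Process every ordered forest of plane rooted trees with at most $K$ vertices, from the leaves upward. Suppose a vertex has a subtree of $j$ vertices and its children have outputs $X_1,\dots,X_a$. Its output is a fresh call to Algorithm 1 with
> $$U_i=A_{i,a}[X_1,\dots,X_a],\qquad\sigma=r/\delta,\qquad\gamma=c_j\delta\max\{r,\delta\}^{j-1},$$
> where $c_j$ is a constant chosen in the proof.
> 4. Agent $i$ lets $h_i$ be the sum over these forests of $B_{i,a}[X_1,\dots,X_a]$, where $X_1,\dots,X_a$ are the outputs at the roots. The empty forest contributes $B_{i,0}$.
>
> **Output:** $\mathrm{Sum}(h_i;\epsilon/\sqrt p)$.

For $k=0$, the output is the rounded average of the local surrogates of [1]. Outside the range of Algorithm 2, we either output zero or use quantized gradient descent.

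**Theorem 3.1.** *Suppose Assumptions 2.1–2.3 hold. There is a constant $C=C(s,n,L,\mu)$ such that, for every connected graph, all $p,q\ge1$ and all $\delta,\epsilon\in(0,1]$,*
$$\mathcal C_{\rm hg}(C\epsilon)\le C\,R(\epsilon)\qquad\text{and}\qquad\mathcal C_{\rm hg}(\epsilon/C)\ge R(\epsilon)/C.$$

While $k$ stays fixed, a constant-factor change in $\epsilon$ changes $R$ by a constant factor. Hence $\mathcal C_{\rm hg}(\epsilon)=\Theta(R(\epsilon))$ unless $\epsilon$ is within a constant factor of one of $1,\delta,\dots,\delta^s$. Table 1 is the case $\tau\ge1$ and $p\le q$.

At the smoothness level of [1], the cost jumps from dimension-free to linear in $q$ at $\epsilon\asymp\delta$. One more derivative keeps it independent of $q$ down to $\epsilon\asymp\delta^2$. Each further derivative adds one sublinear regime.

### 3.3 Decentralized bilevel optimization

> **Algorithm 3: Gradient descent with sketched hypergradients**
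>
> Start from $x=0$. At each iteration, compute $O(\log(2/\epsilon))$ independent estimates from Theorem 3.1. Choose one estimate $\hat h$ that is within $O(\epsilon)$ of more than half of them.
>
> - **General case.** Stop if $\|\hat h\|=O(\epsilon)$. Otherwise replace $x$ by $x-\hat h/L_\Phi$. Run at most $O(\epsilon^{-2})$ iterations.
> - **Strongly convex case.** Replace $x$ by the projection of $x-\hat h/L_\Phi$ onto the unit ball. Run $O(\log(2/\epsilon))$ iterations.

**Theorem 3.2.** *In the setting of Theorem 3.1,*
$$\mathcal C_{\rm opt}(\epsilon/C)\ge\mathcal C_{\rm sc}(\epsilon/C)\ge R(\epsilon)/C,$$
$$\mathcal C_{\rm opt}(C\epsilon)\le C\epsilon^{-2}\log(2/\epsilon)\,R(\epsilon),\qquad\mathcal C_{\rm sc}(C\epsilon)\le C\log^2(2/\epsilon)\,R(\epsilon).$$
*In particular, fix $p,\delta,\epsilon$ and let $q\to\infty$. With implied constants that may depend on $p,\delta,\epsilon$,*
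$$\mathcal C_{\rm opt}(\epsilon)=\begin{cases}\Theta(q^{1-1/j})&\text{if }C\delta^{j+1}<\epsilon\le\delta^j/C\text{ for some }1\le j<s,\\ \Theta(q)&\text{if }\epsilon\le\delta^s/C.\end{cases}$$

## 4 Conclusion

For a fixed number of agents and fixed regularity constants, formula (3) gives the communication price of lower-level heterogeneity in a hypergradient. For nonconvex $\Phi$ it also gives the exact power of $q$ needed to reach stationarity, though our bounds for that task differ by about $\epsilon^{-2}$. We have not optimized the dependence on $n$ or $L/\mu$, and the model charges nothing for local computation. It is open whether the same savings are possible with a bounded number of stochastic derivative evaluations.

## A Appendix: Complexity analysis

We begin with three lemmas on communicating sums.

**Lemma A.1.** *Let $U=\sum_iU_i\in\mathbb R^m$ and $\tilde U=\mathrm{Sum}(U_i;h)$. Then*
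$$\mathbb E\tilde U=U,\qquad\operatorname{Cov}\tilde U\preceq nh^2I,\qquad\|\tilde U-U\|\le nh\sqrt m.$$
*For every $\Lambda>0$, there is a protocol with $O(m\log(2+\Lambda))$ bits that delivers $\tilde U$ to all agents, provided each agent knows a reference point within $\Lambda h\sqrt m$ of $U$.*

*Proof.* The three displayed claims follow from the rounding rule.

Let $M$ be the number of nonzero integer vectors of norm at most $2(\Lambda+n)\sqrt m$. Comparing volumes gives $M\le(C(\Lambda+n))^m$. Choose a prime in $(M,2M]$. It exceeds the absolute value of every coordinate of these vectors. So a random linear form modulo this prime vanishes on each of them with probability less than $1/M$. Fix a form that vanishes on none.

The agents apply this form to their rounded vectors divided by $h$, add the values along a spanning tree, and broadcast the total. Among integer vectors within $(\Lambda+n)\sqrt m$ of an agent's scaled reference point, only $\tilde U/h$ has this value. ∎

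If the agents use the same reference point, they decode the same vector even when the proviso fails.

**Lemma A.2.** *Let a map on $\mathbb R^m$ be a sum of locally known maps. Suppose it is $\theta$-Lipschitz on the ball of known radius $\rho$ around a fixed point, where $\theta<1$ is a constant. From a shared point in this ball, the agents can reach a shared point in the ball within $\rho'$ of the fixed point, using $O(m\log(2+\rho/\rho'))$ bits.*

*Proof.* The image of the current point lies within $2\rho$ of that point. Apply Lemma A.1 with $h=(1-\theta)\rho/(2n\sqrt m)$. This costs $O(m)$ bits and reduces the radius to $(1+\theta)\rho/2$. Repeat. ∎

The *ideal output* of Algorithm 1 is its output when $\mathrm{Sum}$ is decoded correctly.

**Lemma A.3.** *Let the inputs of Algorithm 1 be random, with $U=\sum_iU_i$ and $\mathbb E\|U\|^2\le\gamma^2$. The ideal output $X$ satisfies*
$$\mathbb E[X\mid U_1,\dots,U_n]=U,\qquad\mathbb E(X-U)(X-U)^{\mathsf T}\preceq\frac{(n+2)\sigma^2\gamma^2}NI.$$
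*For any constant $\beta>0$, all agents obtain $X$ with probability at least $1-\beta$ using $O(1+N\log(1+\sigma^{-2}))$ bits.*

*Proof.* For $\sigma\le1$, use Lemma A.1 with reference point $0$ and $\Lambda=1/(\sigma\sqrt\beta)$, together with Markov's inequality.

Let $\sigma>1$. Given the inputs, $c^{-1}S^{\mathsf T}SU$ has mean $U$ and covariance $(\|U\|^2I+UU^{\mathsf T})/c$. The rounding error is conditionally centered. It adds covariance at most $n\gamma^2c^{-2}\mathbb ES^{\mathsf T}S=n\gamma^2I/c$. Since $1/c\le\sigma^2/N$, the moment bound follows.

Finally, $\mathbb E\|SU\|^2\le c\gamma^2$. So Lemma A.1 applies with $\Lambda=\beta^{-1/2}$ with probability at least $1-\beta$, at cost $O(c)$. ∎

### A.1 Proof of the upper bound in Theorem 3.1

**Lemma A.4.** *There are constants $C_0,\delta_0>0$ such that the following holds for $\delta\le\delta_0$. On the ball $\|z\|\le4C_0\delta$,*
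$$\|D^aE\|\le C\delta,\qquad\|D^aF\|\le C\qquad(0\le a\le s).$$
*The map $E$ is a $\frac12$-contraction of this ball. Its fixed point satisfies $\|z^*\|\le2C_0\delta$ and $F(z^*)=\nabla\Phi(x)$.*

*Proof.* **Derivative bounds.** Fix $i,l$. For $t\in[0,1]$, define $Y^t$ and $V^t$ as in (4), using $G^t=(1-t)G_i+tG_l$. The Jacobian of (4) in $y$ is
$$H^t=\frac1n\sum_mD_yG^t(x,Y^t-a_m)\succeq\mu I.$$
By implicit differentiation, the derivatives of $Y^t$ and $V^t$ in $(x,\zeta)$ of orders $1,\dots,s+1$ are $O(1)$. So are the derivatives of $(H^t)^{-1}$ of orders $0,\dots,s$. Moreover,
$$\partial_tY^t=-(H^t)^{-1}\frac1n\sum_m(G_l-G_i)(x,Y^t-a_m),$$
$$\partial_tV^t=(G_l-G_i)(x,Y^t)+D_yG^t(x,Y^t)\,\partial_tY^t.$$
By Assumption 2.3 and the chain and product rules, both expressions have derivatives $O(\delta)$ of orders $0,\dots,s$. Integrating in $t$ gives the same bound for $Y_l-Y_i$ and $V_l-V_i$. Hence, for all $(x,v)$,
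$$\|D^a\mathcal E\|\le C\delta\quad(0\le a\le s),\qquad\|D^{s+1}\mathcal E\|\le C,\qquad\|D^a\mathcal F\|\le C\quad(1\le a\le s+1).$$

In particular, $\|E(0)\|\le C_0\delta$ for some constant $C_0$. For $a\le s$, the $a$-th derivative of $(D\mathcal E)^{\mathsf T}w$ in $(v,w)$ has norm at most
$$\|D^{a+1}\mathcal E\|\,\|w\|+a\|D^a\mathcal E\|.$$
This is $O(\delta)$ on the ball, which proves the bounds on $E$ and $F$.

For small $\delta_0$, the map $E$ is therefore a $\frac12$-contraction of the ball, and $\|z^*\|\le2\|E(0)\|$. Likewise $\mathcal E(x,\cdot)$ is a global $\frac12$-contraction for every $x$. Call its fixed point $v^*(x)$.

**Identification of the fixed point.** Suppress $x$ and consider the closed set
$$\mathcal V=\{v:Y_l(v_l)=y^*\text{ for all }l\}.$$
It is nonempty: take $v_l=(0,\dots,0,-G_l(y^*))$.

Let $v\in\mathcal V$ and write $[\mathcal E(v)]_i=(a_1,\dots,a_n,b)$. Then $y^*-a_l=Y_i(v_l)$, so
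$$\frac1n\sum_lG_i(y^*-a_l)+b=\frac1n\sum_lV_l(v_l)=\frac1n\sum_lG_l(y^*)=0.$$
By (4), $\mathcal E(v)\in\mathcal V$. Thus $\mathcal V$ is invariant and contains $v^*$.

Consequently $\Phi(x)=\mathcal F(x,v^*(x))$ for every $x$. Differentiating gives
$$\nabla\Phi=\nabla_x\mathcal F+(D_x\mathcal E)^{\mathsf T}\big(I-(D_v\mathcal E)^{\mathsf T}\big)^{-1}\nabla_v\mathcal F.$$
By (5), $z^*=(v^*,w^*)$ with $w^*=\delta(I-(D_v\mathcal E)^{\mathsf T})^{-1}\nabla_v\mathcal F$. So the right side equals $F(z^*)$. ∎

Below we may decrease $\delta_0$ to a smaller constant.

#### Case 1: $\delta\le\delta_0$ and $\epsilon>\delta^{2s}$

We analyze Algorithm 2. Put $\rho=\delta$ if $k<s$, and $\rho=\epsilon^{1/s}$ if $k=s$. In both cases,
$$\rho\le\delta,\qquad\rho^s\le\epsilon,\qquad\delta^{K+1}\le\epsilon.$$
Step 1 gives $\|z_0-z^*\|\le2C_0\rho$. For $k=s$ it costs $O(q\log(2+\delta/\rho))$ bits by Lemma A.2. This is $O(R(\epsilon))$, because then $r\le\rho\le\delta$.

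**Bias.** Write $A_a=\sum_iA_{i,a}$ and $B_a=\sum_iB_{i,a}$. By Lemma A.4, $\|A_a\|\le C\delta$ and $\|B_a\|\le C$. Define the Taylor polynomials
$$\tilde E(z)=\sum_{a<s}A_a[z,\dots,z],\qquad\tilde F(z)=\sum_{a<s}B_a[z,\dots,z].$$
For small $\delta_0$, $\tilde E$ is a $\frac12$-contraction of the unit ball. Let $\tilde z$ be its fixed point.

By Taylor's theorem, $z^*-z_0$ solves $z=\tilde E(z)$ with residual $O(\rho^s)$. It is therefore within $O(\rho^s)$ of $\tilde z$. Taylor's theorem for $F$ now gives
$$\|\tilde F(\tilde z)-\nabla\Phi(x)\|\le C\rho^s\le C\epsilon.$$

For a plane tree $\mathsf t$ whose root has subtrees $\mathsf t_1,\dots,\mathsf t_a$, define $z_{\mathsf t}=A_a[z_{\mathsf t_1},\dots,z_{\mathsf t_a}]$. If $\mathsf t$ has $j$ vertices, then $\|z_{\mathsf t}\|\le(C\delta)^j$. There are at most $4^j$ ordered forests with $j$ vertices.

For small $\delta_0$, the series $\sum_{\mathsf t}z_{\mathsf t}$ thus converges absolutely to a point of the unit ball. By multilinearity this point is fixed by $\tilde E$, so it equals $\tilde z$. Hence
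$$\tilde F(\tilde z)=\sum_{\text{forests }(\mathsf t_1,\dots,\mathsf t_a)}B_a[z_{\mathsf t_1},\dots,z_{\mathsf t_a}].\tag{6}$$
Forests with more than $K$ vertices contribute $O(\delta^{K+1})=O(\epsilon)$.

**Variance.** Let $X_1,\dots,X_a\in\mathbb R^N$ be independent, and let $M$ be multilinear with values in $\mathbb R^m$. The Efron–Stein inequality gives
$$\operatorname{tr}\operatorname{Cov}M[X_1,\dots,X_a]\le\min\{m,N\}\,\|M\|^2\sum_b\|\operatorname{Cov}X_b\|\prod_{b'\ne b}\mathbb E\|X_{b'}\|^2.\tag{7}$$
Indeed, fixing all arguments except $X_b$ leaves a linear map of rank at most $\min\{m,N\}$.

Consider the ideal run, in which every call returns its ideal output. Outputs of disjoint subtrees are then independent. Put $\bar r=\max\{r,\delta\}$. We claim that the output $X$ of a subtree $\mathsf t$ with $j$ vertices satisfies
$$\mathbb EX=z_{\mathsf t},\qquad\mathbb E\|X\|^2\le C\bar r^{2j},\qquad\|\operatorname{Cov}X\|\le Cr^2\bar r^{2j-2}/N.\tag{8}$$

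We use induction on $j\le2s$. Let $U=A_a[X_1,\dots,X_a]$. Independence gives $\mathbb EU=z_{\mathsf t}$ and $\mathbb E\|U\|^2\le c_j^2\delta^2\bar r^{2j-2}$ for a constant $c_j$. This is the constant used in Step 3.

For a leaf, $U$ is deterministic. Otherwise, applying (7) to each scalar projection of $U$ gives
$$\|\operatorname{Cov}U\|\le C\delta^2r^2\bar r^{2j-4}/N\le Cr^2\bar r^{2j-2}/N.$$
By Lemma A.3, the oracle preserves the mean and adds covariance of norm at most $C\sigma^2\gamma^2/N\le Cr^2\bar r^{2j-2}/N$. It therefore adds at most $C\bar r^{2j}$ to the second moment. This proves (8).

So the term computed for a forest with $j\ge1$ vertices is unbiased for the corresponding term of (6). By (7) and (8), its total variance is at most
$$C\,\frac{\min\{p,q\}}q\,(r\bar r^{j-1})^2.$$
We have $r\bar r^{j-1}\le\tau$. If $r\le1$, this follows from $\bar r\le1$ and $r\le\tau$. If $r>1$, then $k<s$ and $j\le k$, so $r^j\le r^k\le\tau$. Each variance is therefore $O(\epsilon^2)$.

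**Cost and success probability.** There are $O(1)$ forests and oracle calls. By Chebyshev's inequality, the ideal value of $\sum_ih_i$ is within $C\epsilon$ of $\nabla\Phi(x)$ with probability at least $0.95$.

Choose $\beta$ in Lemma A.3 so that the actual run equals the ideal run with probability at least $0.95$. The calls then cost $O(1+q\log(1+\delta^2/r^2))$ bits.

Since $\|\nabla\Phi(x)\|\le C$, the last sum can use Lemma A.1 with $\Lambda=C/\epsilon$. It costs $O(p\log(2/\epsilon))$ bits and adds error at most $n\epsilon$.

#### Case 2: $\delta>\delta_0$ or $\epsilon\le\delta^{2s}$

If $\epsilon>\delta^{2s}$ in this case, then $\epsilon>\delta_0^{2s}$, and the answer $0$ has error $O(\epsilon)$.

Otherwise $k=s$ and $\delta^2/r^2\ge\epsilon^{-1/s}$, so $R(\epsilon)=\Omega((p+q)\log(2/\epsilon))$. The following steps stay within this budget.

1. The points $y_i^*(x)$ and $y^*(x)$ are within $\delta/\mu$ of one another. Apply Lemma A.1 with $U_1=y_1^*(x)$, the other summands zero, $h=q^{-1/2}$, and reference points $y_i^*(x)$. For $O(q)$ bits, this gives a shared point within $O(1)$ of $y^*(x)$.
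2. Apply Lemma A.2 to $y\mapsto y-\nabla_yg(x,y)/L$, obtaining $\hat y$ within $\epsilon$ of $y^*(x)$.
3. Apply Lemma A.2 to $w\mapsto w-(\nabla_y^2g(x,\hat y)w-\nabla_yf(x,\hat y))/L$, starting from $0$. This gives $\hat w$ within $\epsilon$ of the fixed point.
4. Sum the local parts of $\nabla_xf(x,\hat y)-\nabla_{xy}g(x,\hat y)\hat w$ with $h=\epsilon/\sqrt p$.

By (2), the error is $O(\epsilon)$. ∎

### A.2 Two-party lower bounds

In this subsection $k\ge1$ is an arbitrary integer, and constants depend only on $k$. Protocols have shared coins, and their answer is determined by the coins and the transcript.

In the problem $\mathrm{Eval}(k,d,p,\eta)$, Alice holds $u_1,\dots,u_k$ in the unit ball of $\mathbb R^d$. Bob holds a $k$-linear map $T:(\mathbb R^d)^k\to\mathbb R^p$ with $\|T\|\le1$. They must output $T[u_1,\dots,u_k]$ with error at most $\eta$, with probability at least $0.9$.

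**Lemma A.5.** *Let Alice and Bob have independent inputs. Let $X$ and $Z$ be centered vectors of the same dimension, determined by Alice's and Bob's input respectively. Suppose that*
$$\|\langle e,X\rangle\|_t\le t^{k/2},\qquad\|\langle e,Z\rangle\|_t\le t^{1/2}$$
*for all unit vectors $e$ and all $t\ge2$. If $\omega\in[-1,1]$ is the answer of a deterministic protocol with at most $b$ bits, then*
$$|\mathbb E[\omega\langle X,Z\rangle]|\le Cb^{k/2}.$$

*Proof.* The case $b=0$ is trivial, so let $b\ge1$. We insert extra messages into the protocol. Given any partial transcript, the inputs remain independent. Let $m_X,m_Z$ and $\Sigma_X,\Sigma_Z$ be the conditional means and covariances. Let $\nu$ be $b$ plus the number of messages inserted so far.

Fix a large constant $\Gamma\ge2^k$. Call Alice *clean* if $\|\Sigma_X\|\le\Gamma\nu^{k-1}$, and call Bob *clean* if $\|\Sigma_Z\|\le\Gamma$. Both are clean initially.

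After each original bit, its sender inserts messages until he or she is clean. An inserted message of Alice is the integer $\lfloor\langle e,X-m_X\rangle/\sigma\rfloor$, where $\sigma^2=\|\Sigma_X\|$ and $e$ is a corresponding unit eigenvector. Bob's inserted messages are defined in the same way. Since $\nu$ never decreases, the listener is always clean.

We stop the extended protocol after at most $H$ steps, and let $H\to\infty$ at the end.

**Two potentials.** Define
$$\Psi=\langle m_X,m_Z\rangle^2+m_Z^{\mathsf T}\Sigma_Xm_Z+m_X^{\mathsf T}\Sigma_Zm_X,\qquad V=\|m_X\|^2+\nu^{k-1}\|m_Z\|^2.$$
Both start at zero. Condition on the transcript before a step, and let primes denote values after it. Put
$$\Delta=\begin{cases}\mathbb E\|m_X'-m_X\|^2&\text{if Alice speaks},\\ \nu^{k-1}\,\mathbb E\|m_Z'-m_Z\|^2&\text{if Bob speaks}.\end{cases}$$
The means are martingales, so $\mathbb E[V'-V]\ge\Delta$.

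When Alice speaks, the first two terms of $\Psi$ add up to the conditional second moment of $\langle X,m_Z\rangle$. This is unchanged in expectation. The third term increases in expectation by
$$\mathbb E(m_X'-m_X)^{\mathsf T}\Sigma_Z(m_X'-m_X)\le\Gamma\Delta.$$
The argument for Bob is symmetric. Thus $\mathbb E[\Psi'-\Psi]\le\Gamma\Delta$ at every step.

An inserted message confines a projection of variance $\sigma^2$ to an interval of length $\sigma$, which leaves variance at most $\sigma^2/4$. Such a step has $\Delta\ge\frac34\Gamma\nu^{k-1}$. It increases $\nu^k$ by at most $C\nu^{k-1}\le C\Delta/\Gamma$.

Summing over the steps, the final values satisfy
$$\mathbb E\Psi\le\Gamma\,\mathbb EV,\qquad\mathbb E\nu^k\le b^k+\frac C\Gamma\,\mathbb EV.\tag{9}$$

**A bound on $V$.** Let $\exp(-\ell)$ be the probability of the current transcript. Hölder's inequality with exponent $\ell+2$ gives
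$$\|m_X\|\le3(\ell+2)^{k/2},\qquad\|m_Z\|\le3(\ell+2)^{1/2}.$$
Hence $V\le C(\ell^k+\nu^k)$.

Let $P_j$ be the conditional probabilities of the values of the next message. For an inserted message, Chebyshev's inequality gives
$$\mathbb E\exp\big((\ell'-\ell)/4\big)=\sum_jP_j^{3/4}\le2+2\sum_{j\ge1}j^{-3/2}<8.$$
The same bound holds for an original bit. At most $\nu$ steps are taken, so $\mathbb E[\exp(\ell/4)8^{-\nu}]\le1$. It follows that $\Pr(\ell>9\nu+t)\le\exp(-t/4)$ for all $t\ge0$.

Therefore $\mathbb EV\le C\,\mathbb E\nu^k<\infty$, with $C$ independent of $\Gamma$ and $H$. Choosing $\Gamma$ large in (9) shows that $\mathbb E\nu^k$, $\mathbb EV$ and $\mathbb E\Psi$ are all $O(b^k)$.

Let $\mathcal D$ be the event that the protocol finishes within $H$ steps. Outside $\mathcal D$ we have $\nu\ge H$, so $\Pr(\mathcal D)\to1$. By conditional independence,
$$|\mathbb E[1_{\mathcal D}\,\omega\langle X,Z\rangle]|=|\mathbb E[1_{\mathcal D}\,\omega\langle m_X,m_Z\rangle]|\le\sqrt{\mathbb E\Psi}\le Cb^{k/2}.$$
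Let $H\to\infty$. ∎

For $u\in(S^{d-1})^k$, put $\phi(u)=\sqrt d\,u_1\otimes\cdots\otimes u_k$. For a tensor $\xi$ of order $k$, let $\pi_\xi$ be the probability measure with density proportional to $\exp\langle\xi,\phi(u)\rangle$ with respect to the uniform measure. Write $m_\xi=\mathbb E_{\pi_\xi}\phi$.

**Lemma A.6.** *Let $d\ge8$ and $\|\xi\|\le\sqrt d/(4k)$. Under $\pi_\xi$, for every tensor $M$ and every $t\ge2$,*
$$\|\langle M,\phi-m_\xi\rangle\|_t\le Cd^{(1-k)/2}t^{k/2}\|M\|_F,\qquad\|m_\xi\|_F\le Cd^{(1-k)/2}\|\xi\|.$$

*Proof.* We use the following consequence of [23, 24]. Suppose a probability measure on a compact connected Riemannian manifold has density proportional to $e^{-W}$, with $\mathrm{Ric}+\nabla^2W\succeq\kappa I$ and $\kappa>0$. Then every smooth $h$ satisfies
$$\|h-\mathbb Eh\|_t\le C\sqrt{t/\kappa}\,\big\|\,|\nabla h|\,\big\|_t\qquad(t\ge2),\tag{10}$$
with an absolute constant $C$.

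The product of spheres has Ricci curvature $d-2$. Along a geodesic whose factors have speeds $a_i\ge0$ with $\sum_ia_i^2=1$, the second derivative of $\langle\xi,\phi\rangle$ has absolute value at most
$$\sqrt d\,\|\xi\|\Big(\sum_ia_i\Big)^2\le d/4.$$
So (10) holds for $\pi_\xi$ with $\kappa=d/2$.

We iterate (10), as in [25]. Let $h$ be a multilinear form in $(u_i)_{i\in I}$ with coefficient tensor $M$, where $I\subseteq\{1,\dots,k\}$ is nonempty. If $I$ is a proper subset, then $\mathbb Eh=0$. Indeed, negating one vector inside $I$ and one outside $I$ preserves $\pi_\xi$ and negates $h$.

We show by induction on $|I|$ that
$$\|h-\mathbb Eh\|_t\le C(t/d)^{|I|/2}\|M\|_F.$$
Each Euclidean partial derivative $\partial_{i,a}h$ is a constant if $|I|=1$, and is otherwise a centered form of order $|I|-1$. The Riemannian gradient is no longer than the Euclidean one. Minkowski's inequality in $L^{t/2}$ therefore gives
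$$\big\|\,|\nabla h|\,\big\|_t^2\le\sum_{i,a}\|\partial_{i,a}h\|_t^2\le C(t/d)^{|I|-1}\|M\|_F^2.$$
Now (10) completes the induction. The case $|I|=k$ is the first claim.

Taking $t=2$ shows that $\|\operatorname{Cov}_{\pi_{\alpha\xi}}\phi\|\le Cd^{1-k}$ for all $\alpha\in[0,1]$. Since $m_0=0$ and $\frac{d}{d\alpha}m_{\alpha\xi}=(\operatorname{Cov}_{\pi_{\alpha\xi}}\phi)\,\xi$, we get $\|m_\xi\|_F\le Cd^{1-k}\|\xi\|_F$. The second claim follows from $\|\xi\|_F\le d^{(k-1)/2}\|\xi\|$. ∎

**Proposition A.7.** *There is $\eta_0=\eta_0(k)>0$ such that, for $0<\eta\le\eta_0$, $d\ge\eta_0^{-2}$ and $p\ge1$, the problem $\mathrm{Eval}(k,d,p,\eta)$ requires*
$$\Omega\Big(d\,\min\Big\{1,\Big(\frac p{d\eta^2}\Big)^{1/k}\Big\}\Big)\ \text{bits}.$$

*Proof.* Raise $\eta$ to $d^{-1/2}$ if it is smaller. Then lower $p$ to $\lfloor d\eta^2\rfloor$ if it is larger. If $k=1$, also lower $d$ to $\lceil p/\eta^2\rceil$. These changes make the problem easier and alter the claimed bound by at most a factor of two. So we may assume $p\le d\eta^2$, and also $d\le2p/\eta^2$ when $k=1$.

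A standard Gaussian tensor with at most $k+1$ modes, each of dimension at most $d$, satisfies
$$\Pr\big(\text{operator norm}>(k+3)\sqrt d\big)\le e^{-2d}.\tag{11}$$
Indeed, the Sudakov–Fernique inequality bounds its expected norm by $(k+1)\sqrt d$, and Gaussian concentration gives the tail.

**The input distribution.** Put $\lambda=300k\eta$, which is small when $\eta_0$ is small. Alice receives a uniform $u\in(S^{d-1})^k$. For $\theta\in[-\lambda/\sqrt p,\lambda/\sqrt p]^p$, define
$$W_a=\theta_a\phi(u)+Z_a',\qquad S_a=W_a+Z_a\qquad(a=1,\dots,p),$$
where all $Z_a,Z_a'$ are independent standard Gaussian tensors of order $k$. Bob receives $T=(S_1,\dots,S_p)/(7k\sqrt d)$ and replaces it by zero if its norm exceeds one. By (11), this replacement has probability at most $e^{-2d}$.

Before replacement, $7kT[u]-\theta$ has law $N(0,2I_p/d)$. Its norm is at most $15\eta$ with probability at least $0.99$.

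Consider a $b$-bit protocol, and let $\hat\theta$ be $7k$ times its answer. With probability at least $0.88$,
$$\|\hat\theta-\theta\|\le(7k+15)\eta\le\lambda/10.$$
If $\theta$ is a vertex of the cube, at most one percent of the signs of $\hat\theta$ are wrong on this event. So the expected fraction of wrong signs is at most $0.13$.

Averaging over vertices and coordinates, we can choose an index $a$ and fix the other coordinates of $\theta$ so that the following holds. With $\omega=\operatorname{sign}\hat\theta_a$ and $\Pi(\theta_a)=\mathbb E\omega$,
$$\Pi(\lambda/\sqrt p)-\Pi(-\lambda/\sqrt p)\ge1.\tag{12}$$

**The derivative of $\Pi$.** A change in $\theta_a$ has the same effect on the inputs as a shift of $Z_a$ along $\phi(u)$. Differentiating the Gaussian density gives
$$\Pi'(\theta_a)=\mathbb E[\omega\langle\phi(u),Z_a\rangle].$$

Condition on the coins, on all $W_j$, and on all $Z_j$ with $j\ne a$. Then $u$ and $Z_a$ are independent, and $\omega$ is the answer of a deterministic $b$-bit protocol on these two inputs. Since $\|\phi(u)\|_F$ is constant, Bayes' rule shows that $u$ has law $\pi_\xi$, where
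$$\xi=\sum_j\theta_jW_j=\|\theta\|^2\phi(u)+\sum_j\theta_jZ_j'.$$
By (11), with probability at least $1-e^{-2d}$,
$$\|\xi\|\le5k\lambda\sqrt d\le\sqrt d/(4k).$$

On this event, Lemma A.6 lets us apply Lemma A.5 to $X=d^{(k-1)/2}(\phi-m_\xi)/C$ and $Z=Z_a$. The mean $m_\xi$ contributes at most $\|m_\xi\|_F$ to the conditional expectation. Off this event, the conditional expectation is at most $\sqrt d$ in absolute value. Since $\sqrt d\,e^{-2d}\le1$,
$$|\Pi'|\le Cd^{(1-k)/2}\big(b^{k/2}+\lambda\sqrt d\big)+1.$$

Integrating and using (12), we obtain
$$1\le\frac{C\eta}{\sqrt p}\,d^{(1-k)/2}b^{k/2}+\frac{C\eta^2d^{1-k/2}}{\sqrt p}+C\eta.$$
The middle term is $O(\eta^2)$ for $k\ge2$. For $k=1$ it is $O(\eta)$, because $d\le2p/\eta^2$. For small $\eta_0$, the first term is thus at least $\frac12$. This gives $b=\Omega(d^{1-1/k}(p/\eta^2)^{1/k})$. ∎

The next proposition covers accuracies that require more than a constant number of bits per coordinate.

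**Proposition A.8.** *There is an absolute constant $C$ such that, for $d\ge C$ and $1\le p\le d/4$, every $b$-bit protocol for $\mathrm{Eval}(1,d,p,\eta)$ satisfies*
$$b+2\ge\frac d8\log_2\frac{\sqrt{p/d}}{C\eta}.$$

*Proof.* Let $\xi\in\mathbb R^d$ and $\Xi\in\mathbb R^{p\times d}$ be independent and standard Gaussian. Use $\xi/(2\sqrt d)$ and $\Xi/(2\sqrt d)$ as inputs, replacing an input by zero if its norm exceeds one. For large $d$, we can fix the coins so that the rescaled answer is within $4d\eta$ of $\Xi\xi$ with probability at least $0.8$.

The transcripts divide the inputs into at most $2^b$ rectangles, each with a single answer. Rectangles of probability below $2^{-b-2}$ have total probability at most $\frac14$. Rectangles with conditional success probability below $\frac12$ contribute at most $\frac12$ to the success probability. So some rectangle $A\times B$ has probability at least $2^{-b-2}$ and conditional success probability at least $\frac12$.

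Put $l=\lfloor d/(4p)\rfloor$ and $m=lp\in[d/8,d/4]$. Draw independent copies $\xi_1,\dots,\xi_m$ and $\Xi_1,\dots,\Xi_l$. By two applications of Jensen's inequality, all $ml$ pairs are successful pairs in $A\times B$ with probability at least
$$\Pr(A)^m\Pr(B)^l\,2^{-ml}\ge2^{-(b+2)m-m^2}.\tag{13}$$

Let $Q\in\mathbb R^{d\times m}$ have columns $\xi_j$, and let $M\in\mathbb R^{m\times d}$ stack the $\Xi_i$. On the event in (13), $MQ$ lies in a fixed Frobenius ball of radius $4d\eta m/\sqrt p$. The volume of this ball is at most $(Cd\eta/\sqrt p)^{m^2}$.

Given $Q$, the density of $MQ$ is at most $\det(Q^{\mathsf T}Q)^{-m/2}$. This determinant is a product of $m$ independent chi-squared variables, each with $\nu\ge3d/4$ degrees of freedom. Each satisfies
$$\mathbb E(\chi_\nu^2)^{-m/2}=2^{-m/2}\,\frac{\Gamma((\nu-m)/2)}{\Gamma(\nu/2)}\le(C/d)^{m/2}.$$
So the event in (13) has probability at most $(C\eta\sqrt{d/p})^{m^2}$. Comparing the two bounds proves the claim. ∎

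### A.3 Proof of the lower bounds in Theorems 3.1 and 3.2

We return to the notation of Section 3. Put $\rho_0=\delta/(nL)\le\frac12$.

**Lemma A.9.** *Suppose Alice holds $y^\circ\in\mathbb R^q$ with $\|y^\circ\|\le\rho_0$, and Bob holds a smooth function $P(x,y)$ with $\|D^jP\|\le\frac1{10}$ for $0\le j\le s+1$. Suppose that, for every pair of inputs, there is $a\in\mathbb R^p$ with $P(x,y^\circ)=\langle a,x\rangle$ on a neighborhood of the ball $\|x\|\le2\|a\|$.*

*Then a protocol for any of the three tasks, with accuracy $\epsilon'\le1/C$, gives a two-party protocol of no greater cost that computes $a$ with error $C\epsilon'$.*

*Proof.* Let $\psi(x)=\sqrt{1+\|x\|^2}$. On each line, $\psi$ has the form $\sqrt{\alpha^2+(t-t_0)^2}$ with $\alpha\ge1$. Its derivatives of positive order therefore have dimension-free bounds.

For a small constant $\gamma_0=\gamma_0(s)>0$, define
$$f_1=0,\qquad g_1=\frac\mu2\|y-ny^\circ\|^2,$$
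$$f_i=\gamma_0\big(\psi(x)+P(x,y)\big),\qquad g_i=\frac\mu2\|y\|^2\qquad(i\ge2).$$
Assumptions 2.1–2.3 hold. We have $y^*(x)=y^\circ$ and $\Phi=\gamma'(\psi+P(\cdot,y^\circ))$, where $\gamma'=\gamma_0(n-1)/n$.

Alice simulates agent 1, and Bob simulates the others. For fixed coins, each transcript corresponds to a rectangle of inputs. Both parties know the answer, so it is constant on that rectangle.

Since $\nabla\Phi(0)=\gamma'a$, the claim holds for the hypergradient task.

On the unit ball, $\nabla^2\Phi\succeq\gamma'(2^{-3/2}-0.1)I\succeq\gamma_0I/8$. Outside it, $\|\nabla\Phi\|\ge\gamma'/2$. The point $x^*=-a/\sqrt{1-\|a\|^2}$ has norm at most $2\|a\|\le\frac15$ and satisfies $\nabla\psi(x^*)=-a$, so it is stationary. The instance thus meets the promise of $\mathcal C_{\rm sc}$ whenever $\mu_\Phi\le\gamma_0/8$.

Every $\epsilon'$-stationary point $\hat x$ is within $C\epsilon'$ of $x^*$. As $\nabla\psi$ is $1$-Lipschitz, $-\nabla\psi(\hat x)$ is within $C\epsilon'$ of $a$. ∎

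Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Let $T$ be a $j$-linear map into $\mathbb R^p$ with $\|T\|\le1$, where $0\le j\le s$. For $j=0$ this means a vector. Define
$$P_T(x,y)=\gamma_1\,\chi(\|x\|^2+\|y\|^2)\,\langle x,T[y_1,\dots,y_j]\rangle,$$
where $y_1,\dots,y_j$ are disjoint blocks of $\lfloor q/j\rfloor$ coordinates of $y$. For a small constant $\gamma_1=\gamma_1(s)$, all derivatives of $P_T$ through order $s+1$ are bounded by $\frac1{10}$.

Consider a $b$-bit protocol for one of the tasks with accuracy $\epsilon/C_*$, where $C_*$ is a sufficiently large constant. We bound $b$ by each term of (3).

**The first term.** Take $j=0$ and $y^\circ=0$, so that $a=\gamma_1T$. By Lemma A.9, the protocol identifies an arbitrary point $T$ of an $(\epsilon/2)$-separated subset of the unit ball. Such a subset can have at least $(2/\epsilon)^p$ points. For fixed coins there are at most $2^b$ answers, so $b=\Omega(p\log(2/\epsilon))$.

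**The second term.** We may assume $k\ge1$. Since $r\ge\epsilon$, the first term dominates when $q$ is bounded. So we may also assume that $q$ exceeds any fixed constant.

For $1\le j\le k$, take $P=P_T$ and $y^\circ=\rho_0(u_1,\dots,u_j,0)/\sqrt j$. Then
$$a=\gamma_1(\rho_0/\sqrt j)^j\,T[u_1,\dots,u_j].$$
By Lemma A.9, the protocol solves
$$\mathrm{Eval}\big(j,\lfloor q/j\rfloor,p,\eta\big)\qquad\text{with }\eta=\eta_1\epsilon/\delta^j\le\eta_1.\tag{14}$$
The constant $\eta_1>0$ can be made as small as we wish by increasing $C_*$. By the definition of $r$, one of the following cases holds.

**Case 1: $r=\tau^{1/j}\ge\delta$ for some $j\in\{1,k\}$.** With $d=\lfloor q/j\rfloor$, we have
$$\Big(\frac p{d\eta^2}\Big)^{1/j}\ge\delta^2\tau^{-2/j}=\frac{\delta^2}{r^2}.$$
Proposition A.7 and (14) give $b=\Omega(q\delta^2/r^2)=\Omega(q\log(1+\delta^2/r^2))$.

**Case 2: $r=\tau<\delta$.** Use (14) with $j=1$, and keep only $p'=\lceil\min\{p,q\}/8\rceil\le q/4$ output coordinates. Then $\sqrt{p'/q}/\eta\ge\delta/(\sqrt8\,\eta_1\tau)$. For small $\eta_1$, Proposition A.8 gives
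$$b+2\ge\frac q8\log_2\frac{2\delta}r.$$
Hence $b=\Omega(q\log(1+\delta^2/r^2))$.

**Case 3: $k=s$ and $r=\epsilon^{1/s}\le\delta$.** Put $\rho=r/(16nL)$. The ball of radius $\rho_0$ contains at least $(4\delta/r)^q$ points at mutual distance at least $4\rho$. Index $2^m$ of them as $y_\alpha$, $\alpha\in\{0,1\}^m$, where $m=\lfloor q\log_2(4\delta/r)\rfloor$.

Alice holds a string $\alpha$ and uses $y^\circ=y_\alpha$. Bob holds a string $\beta$ and uses
$$P(x,y)=\rho^{s+1}\sum_{\alpha'}(-1)^{\langle\alpha',\beta\rangle}P_{e_1}\Big(\frac x\rho,\frac{y-y_{\alpha'}}\rho\Big).$$
The supports of the summands have disjoint interiors, so the derivative bounds of Lemma A.9 hold. For $\|x\|\le\rho$ we have $P(x,y^\circ)=\langle a,x\rangle$, where
$$a=(-1)^{\langle\alpha,\beta\rangle}\gamma_1\rho^se_1.$$
Here $2\|a\|<\rho$ and $\|a\|=\Omega(\epsilon)$.

For large $C_*$, the protocol therefore computes the inner product modulo two of two $m$-bit strings. With shared coins and error at most $0.1$, this requires $\Omega(m)$ bits [26]. So $b=\Omega(q\log(1+\delta^2/r^2))$.

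In all cases $b=\Omega(R(\epsilon))$. ∎

**Remark.** In Lemma A.9, $y^*(x)$ is an arbitrary point of a ball of radius $\rho_0$ and is known only to Alice. The counting argument used for the first term shows that agreeing on $y^*(x)$ within $\delta/C$ takes $\Omega(q)$ bits, as stated in the introduction.

### A.4 Proof of the upper bounds in Theorem 3.2

Each estimate from Theorem 3.1 has error at most $C\epsilon$ with probability at least $0.9$. Take $O(\log(2/\beta))$ independent estimates. With probability at least $1-\beta$, more than half of them are this accurate. In that event, some estimate is within $2C\epsilon$ of more than half of the estimates, and every such estimate has error at most $\epsilon_1=3C\epsilon$.

Choose $\beta$ to be a small constant multiple of $\epsilon^2$. With probability at least $0.9$, all iterations of Algorithm 3 then have error at most $\epsilon_1$. Each iteration costs $O(\log(2/\epsilon)R(\epsilon))$ bits.

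**General case.** Stop when $\|\hat h\|\le4\epsilon_1$, which implies $\|\nabla\Phi(x)\|\le5\epsilon_1$. Every earlier step decreases $\Phi$ by at least
$$\frac1{L_\Phi}\Big(\frac12\|\hat h\|^2-\epsilon_1\|\hat h\|\Big)\ge\frac{4\epsilon_1^2}{L_\Phi}.$$
Since $\Phi(0)-\inf\Phi\le L$, the algorithm stops within $O(\epsilon^{-2})$ iterations.

**Strongly convex case.** Let $x^*$ be the stationary point in the unit ball. Each projected step from $x$ to $x^+$ satisfies
$$\|x^+-x^*\|\le(1-\mu_\Phi/L_\Phi)\|x-x^*\|+\epsilon_1/L_\Phi.$$
After $O(\log(2/\epsilon))$ iterations, $\|x-x^*\|=O(\epsilon)$, and hence $\|\nabla\Phi(x)\|=O(\epsilon)$.

The last statement of Theorem 3.2 follows by evaluating (3) at $C\epsilon$ and at $\epsilon/C$, which have the same index $k$ in the stated ranges. ∎
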